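# Undecidability of Differential Privacy for Loop-Free Gaussian Programs on Unbounded Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhusal, Chadha, Sistla and Viswanathan showed that $(\epsilon_{\rm prv},\delta)$-differential privacy of loop-free programs with Gaussian noise and finite inputs is *almost decidable*: one algorithm answers for every $\delta$ outside a finite set. We show that when the inputs are unbounded counts, almost decidability persists and the word "almost" cannot be removed. For every fixed rational $\epsilon_{\rm prv}>0$ and $0<\delta<1$, exact verification is undecidable. This holds for programs that draw only Gaussian samples, perform no arithmetic, test one input exactly, and output one bit. Even without the exact test, it is undecidable whether a post-processing of the unit-noise Gaussian histogram mechanism satisfies $3/5$-Gaussian differential privacy. On counts, the optimal Rényi parameter cannot be approximated, and the noise parameters in $[1,2]$ at which a program is private can form any effectively closed set. For real or rational inputs, an exact verifier would decide the theory of the real exponential field. We do not settle exact verification of Gaussian programs over finite inputs.

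## 1 Introduction

Differential privacy [11] limits what a published statistic reveals about one individual. Privacy proofs rest on delicate inequalities between probabilities, so there is much interest in checking them by machine. No verifier can handle all programs, since programs with loops can simulate counter machines [2]. Decision procedures therefore restrict the control flow, the data, or the noise.

Bhusal et al. [6] gave such a procedure for Gaussian noise. Their language, DiPGauss, has no loops, and its inputs and outputs range over finite sets. Their algorithm computes output probabilities to increasing precision, and it terminates unless $\delta$ is one of finitely many critical values. They propose infinite input domains and a varying noise parameter as directions for further work.

This paper studies how far their theorem can be taken. The inputs of mechanisms such as the Sparse Vector Technique and Noisy Max are typically counts, which have no fixed bound. One might expect exact verification on counts to be possible, because a deterministic loop-free program with linear guards can be analyzed completely in Presburger arithmetic. We show that Gaussian noise makes it impossible.

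We first recall the setting. A program $P$ has a *privacy parameter* $\epsilon$ that scales its noise. Given a *budget* $\epsilon_{\rm prv}$ and an *error parameter* $\delta$, it is $(\epsilon_{\rm prv},\delta)$-differentially private (DP) if

$$\Pr[P(u)\in S]-e^{\epsilon_{\rm prv}}\Pr[P(u')\in S]\le\delta \tag{1}$$

for all adjacent inputs $u,u'$ and all output sets $S$. Let $\delta^*$ be the supremum of the left side.

**Contributions.** We first observe that $\delta^*$ is computable for DiPGauss programs with inputs in $\mathbb N$, $\mathbb Q$ or $\mathbb R$ (Theorem 4). Almost decidability thus extends to these domains, with $\delta^*$ as the only exceptional value.

Our main result is that over $\mathbb N$ the exception is unavoidable. For every fixed rational $\epsilon,\epsilon_{\rm prv}>0$ and $0<\delta<1$, verification is $\Pi^0_1$-complete (Theorem 7). The programs involved have a fixed number of inputs and no arithmetic. They test one input for zero and add Gaussian noise once to each of the others. One Laplace sample extends the result to $\delta=0$.

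The proof uses the shape of the Gaussian tail. The logarithm of the probability that a noisy count falls below a noisy threshold is nearly quadratic in the count. Running independent tests adds these quadratics, and choosing a test at random combines several of them. This suffices to encode Diophantine equations.

The method has three further consequences for Gaussian programs on counts.

- It is undecidable whether a post-processing of the Gaussian histogram mechanism is as private as a given noisier Gaussian mechanism (Theorem 9). Here no input is tested exactly.
- At every fixed rational order, the optimal Rényi parameter cannot be approximated within any factor (Theorem 10).
- For fixed rational $\epsilon_{\rm prv}>0$ and $0<\delta<1$, the sets of $\epsilon\in[1,2]$ at which a program is private are exactly the effectively closed sets (Theorem 11). In particular, some program is private for a value in $[1,2]$, but for no computable value there.

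Finally, over $\mathbb R$ or $\mathbb Q$, an exact verifier for Gaussian programs would give a positive solution to Tarski's exponential function problem (Theorem 13).

**Organization.** Section 2 collects background, Section 3 illustrates the encoding, and Section 4 defines the programs. Section 5 proves the results on counts for fixed $\epsilon$, and Section 6 lets $\epsilon$ vary. Section 7 treats real and rational inputs. Sections 8 and 9 discuss related work and open questions.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$. For positive functions on $\mathbb N^k$, $f\sim g$ means that $f/g\to1$ as $\min_i x_i\to\infty$.

**Gaussian distribution.** $\mathcal N(m,\sigma)$ has mean $m$ and standard deviation $\sigma$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $z>0$ we have [13]

$$\frac{z}{1+z^2}\,\varphi(z)\le\Phi(-z)\le\frac{\varphi(z)}{z}. \tag{2}$$

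**Adjacency.** *Histogram adjacency* is $\|u-u'\|_1\le1$, and *pointwise adjacency* is $\|u-u'\|_\infty\le1$. A statement that names neither holds for both.

**Gaussian and Rényi differential privacy.** For $\mu>0$ and $r\ge0$, put

$$\delta_\mu(r)=\max_z\big(\Phi(z)-e^r\Phi(z-\mu)\big). \tag{3}$$

Differentiation shows that the maximum is attained at $z=\mu/2-r/\mu$. This is the exact privacy curve of the Gaussian mechanism with sensitivity $1$ and noise $1/\mu$ [1]. A program is *$\mu$-GDP* if it is $(r,\delta_\mu(r))$-DP for all $r\ge0$ [10].

For $\alpha>1$, the optimal *Rényi parameter* of $P$ is

$$\rho^*_\alpha=\sup_{u,u'\text{ adjacent}}\ \frac1{\alpha-1}\ln\sum_o\Pr[P(u)=o]^\alpha\Pr[P(u')=o]^{1-\alpha}.$$

Under histogram adjacency, adding independent $\mathcal N(0,\sigma)$ noise to each input and post-processing the result gives $\rho_\alpha^*\le\alpha/(2\sigma^2)$ [18].

**Diophantine equations.** The Davis–Putnam–Robinson–Matiyasevich theorem [17] states that every recursively enumerable (r.e.) set $A\subseteq\mathbb N^r$ has the form $\{a\in\mathbb N^r:\exists b\in\mathbb Z^s\ D(a,b)=0\}$ for an integer polynomial $D$.

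A *square system* is a list of equations $R_1=\dots=R_m=0$ in unknowns over $\mathbb N$, where each $R_j$ is either affine with integer coefficients or equal to $x_i^2-x_l$ with $i\ne l$. Our estimates are asymptotic, so we need systems whose solutions can be made large.

**Lemma 1.** *For each r.e. set $A\subseteq\mathbb N^r$ there is a square system whose solutions project onto $A$ in the coordinates $x_1,\dots,x_r$. These unknowns occur only in affine equations. Every point of $A$ extends to solutions in which all the other coordinates are arbitrarily large.*

*Proof.* Name the subterms of $D$, and eliminate products using $2ab=(a+b)^2-a^2-b^2$. This leaves affine equations and equations $b=a^2$ over $\mathbb Z$.

Introduce an unknown $w$, and replace each integer unknown $a$ by $x_a-w$. Affine equations remain affine. Replace each equation $b=a^2$, using fresh unknowns, by

$$x'+x_a=2w,\quad s=x_a^2,\quad s'=x'^2,\quad s''=w^2,\quad s+s'-2s''=2(x_b-w).$$

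Finally, add $x_i=x_{a_i}-w$ for $i\le r$. Every solution of the new system gives a solution of the old one. Conversely, an old solution with parameters in $A$ lifts for every large $w$. The auxiliary unknowns then take the values $w$, $w\pm a$ and their squares, all of which tend to infinity with $w$. ∎

Apply Lemma 1 to the halting set and substitute $n$ for $x_1$. We obtain square systems $\mathcal S_n$, computable from $n$, in a fixed number of unknowns. If Turing machine $n$ does not halt, $\mathcal S_n$ has no solution. If it halts, $\mathcal S_n$ has solutions with $\min_i x_i$ arbitrarily large.

## 3 Motivating Example: Squaring with Noisy Thresholds

Fix a rational $\sigma>0$. Algorithm 1 is a simple relative of the Gaussian Sparse Vector Technique [20]. It draws a fresh threshold for each count and reports only whether every noisy count is below its threshold. The loop abbreviates $k$ copies of its body.

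> **Algorithm 1: AllBelow**, with rational constants $c_i$ and $\tau_i>0$
>
> **Input:** counts $x_1,\dots,x_k$
>
> **for** $i\gets1$ **to** $k$:
>
> $\qquad r\gets\mathcal N(x_i,\sigma)$; $\ r_T\gets\mathcal N(c_i,\tau_i\sigma)$
>
> $\qquad$ **if** $r>r_T$ **then return** $0$
>
> **return** $1$

It returns $1$ with probability $\prod_i t_{c_i,\tau_i}(x_i)$, where

$$t_{c,\tau}(x)=\Phi\left(\frac{c-x}{\sigma\sqrt{1+\tau^2}}\right).$$

We call such a function a *threshold product*. Write $t=t_{0,1}$ and $\lambda=3/(20\sigma^2)$.

**Lemma 2.** *Let $\beta$ be an integer and $c=3\beta/10$. As $x\to\infty$,*

$$\frac{t_{0,2}(x)}{t(x)}\sim\sqrt{\tfrac52}\,e^{\lambda x^2},\qquad \frac{t_{0,1/2}(x)}{t(x)}\sim\sqrt{\tfrac58}\,e^{-\lambda x^2},\qquad \frac{t_{c,1}(x)}{t(x)}\sim e^{-c^2/(4\sigma^2)}e^{\lambda\beta x},$$

*with computable rates of convergence.*

*Proof.* By (2), with a computable rate,

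$$t_{c,\tau}(x)\sim\frac{\sigma\sqrt{1+\tau^2}}{\sqrt{2\pi}\,x}\exp\left(-\frac{(x-c)^2}{2\sigma^2(1+\tau^2)}\right).$$

For $\tau=2,1,\frac12$, the values of $1/(1+\tau^2)$ are $\frac15,\frac12,\frac45$. Consecutive values differ by $\frac3{10}=2\sigma^2\lambda$, which gives the first two formulas. The third follows from $c/(2\sigma^2)=\lambda\beta$. ∎

Consider two counts $x,y$ and the threshold products

$$\Pi=t(x)t(y),\qquad \Pi^+=t_{0,2}(x)\,t_{-3/10,1}(y),\qquad \Pi^-=t_{0,1/2}(x)\,t_{3/10,1}(y).$$

For suitable positive weights $w^\pm$, Lemma 2 gives

$$\frac{w^+\Pi^++w^-\Pi^-}{\Pi}\sim\cosh\big(\lambda(x^2-y)\big).$$

The right side equals $1$ when $y=x^2$, and is at least $\cosh\lambda>1$ at every other integer point. Comparing two output probabilities therefore tests whether $y=x^2$, although neither program adds or multiplies.

## 4 Program syntax and semantics

We use the DiPGauss grammar of [6]:

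$$\begin{aligned}
R&::=r\mid qR\mid R+R\mid R+q, \qquad B::=R\bowtie R\mid R\bowtie x\mid x\bowtie x,\\
S&::=x\gets d\mid r\gets\mathcal N(x,a/\epsilon)\mid r\gets\mathrm{Lap}(x,a/\epsilon)\mid r\gets R\\
&\qquad\mid \textbf{if }B\textbf{ then }S\textbf{ else }S\mid\textbf{skip}\mid S;S.
\end{aligned}$$

Here $q,d$ and $a>0$ are rational constants, $\bowtie$ is a comparison, $r$ ranges over real variables, and $x$ ranges over data variables. Each sampling statement uses fresh independent noise. Our only change is that input variables range over $\mathbb N$, $\mathbb Q$ or $\mathbb R$. Outputs are assigned constants, so they remain finite. When $\epsilon$ is a fixed rational, every positive rational noise scale is available, and we write scales directly.

**Definition.** A program is *Gaussian* if it draws no Laplace sample. It is a *comparison program* if each expression $R$ in it is a single variable. An *exact test* is a guard that mentions an input variable. The *acceptance probability* of a program with one output bit is its probability of returning $1$, as a function of the input.

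**Lemma 3.** *Acceptance probabilities include the rational constants in $[0,1]$ and are effectively closed under complements, products and rational convex combinations. Every rational polynomial in acceptance probabilities is a positive multiple of a difference $G-F$ of two acceptance probabilities. These statements also hold within Gaussian programs and within Gaussian comparison programs.*

*Proof.* Among $n$ independent samples from one continuous distribution, the first has rank at most $m$ with probability $m/n$. This gives rational coins, whose bias does not depend on $\epsilon$, and hence convex combinations. Negating the output gives complements, and independent runs give products. For a polynomial, divide by the sum of the absolute values of its coefficients, and collect the positive and negative terms separately. ∎

A *threshold mixture* is a combination of threshold products with positive rational weights of sum at most $1$. It is the acceptance probability of a Gaussian comparison program that draws $\mathcal N(x_i,\sigma)$ once for each $i$ and makes no other use of its inputs.

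## 5 Checking differential privacy on counts

### 5.1 Almost decidability

**Theorem 4.** *For programs with inputs in $\mathbb N$, $\mathbb Q$ or $\mathbb R$, the number $\delta^*$ can be computed to any precision from the program and approximations to $\epsilon$ and $\epsilon_{\rm prv}$. Hence, for rational parameters, non-privacy is r.e., and one algorithm decides privacy whenever $\delta\ne\delta^*$.*

*Proof.* Write each sample as its mean plus a noise variable, giving independent $Z_1,\dots,Z_n$. The output is determined by the truth values of finitely many, say $m$, rational affine inequalities in $(u,Z)$.

Given $\eta>0$, compute independent $Z_i'$ with finite rational support and rational probabilities, whose distribution functions are uniformly within $\eta$ of those of the $Z_i$. Fix $u$ and all noise variables but one. The remaining line splits into at most $2m+1$ intervals, counting points as intervals, on which the output is constant. Replacing $Z_i$ by $Z_i'$ changes the probability of each interval by at most $2\eta$. Replacing the variables one at a time therefore changes $\Pr[P(u)\in S]$ by at most $2n(2m+1)\eta$, uniformly in $u$ and $S$.

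After the replacement, the output distribution depends only on the truth values of finitely many affine inequalities in $u$. Linear arithmetic over each of the three domains is decidable. We can thus list the finitely many pairs of output distributions that occur at adjacent inputs. Maximizing the left side of (1) over this list gives $\delta^*$ within $(1+e^{\epsilon_{\rm prv}})\,2n(2m+1)\eta$. Finally, privacy holds exactly when $\delta\ge\delta^*$. ∎

### 5.2 Encoding square systems

The next lemma extends the example of Section 3 to a whole system. It also handles small inputs, where the tail estimates do not apply.

**Lemma 5.** *Given a rational $\sigma>0$ and a square system in $k$ unknowns, one can compute a rational $\eta>0$ and threshold mixtures $F,G>0$ such that:*

1. *$G(x)\ge(1+\eta)F(x)$ at every $x\in\mathbb N^k$ that is not a solution;*
2. *$F(x)\ge(1+\eta)G(x)$ at every solution with $\min_i x_i$ sufficiently large.*

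*Proof.* Let the equations be $R_1=\dots=R_m=0$, and put

$$H(x)=\frac1m\sum_{j=1}^m\cosh(\lambda R_j(x)). \tag{4}$$

Choose a rational $\eta>0$ with $(1+\eta)^5<1+(\cosh\lambda-1)/m$. The $R_j$ take integer values, so $H=1$ at solutions and $H\ge(1+\eta)^5$ elsewhere.

Let $\Pi=\prod_i t(x_i)$. In each $R_j$, an unknown occurs either linearly or as a square with coefficient $1$, but not in both ways. Choosing one factor from Lemma 2 for each unknown gives threshold products $\Pi_j^\pm$ with

$$\Pi_j^\pm/\Pi\sim C_j^\pm e^{\pm\lambda R_j}.$$

The constants $C_j^\pm$ are positive and computable, and they absorb the constant term of $R_j$. Take positive rationals $w_j^\pm$ close enough to $1/(2mC_j^\pm)$. We can then compute $L$ such that

$$\widetilde H=\sum_{j,\pm}w_j^\pm\,\Pi_j^\pm/\Pi$$

lies between $H/(1+\eta)$ and $(1+\eta)H$ whenever $\min_i x_i\ge L$.

Let $\Pi_i'$ be $\Pi$ with its $i$th factor replaced by $t_{0,1/2}(x_i)$. The quotient $\Pi_i'/\Pi$ is positive, depends only on $x_i$, and tends to $0$ as $x_i\to\infty$. Compute an integer $M$ such that $M\Pi_i'/\Pi\ge(1+\eta)^4$ for the finitely many values $x_i<L$. Set

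$$V=\widetilde H+M\sum_i\Pi_i'/\Pi.$$

At a non-solution, $V\ge(1+\eta)^4$. This follows from the first summand if $\min_i x_i\ge L$, and from the second otherwise. At sufficiently large solutions, $V\le(1+\eta)^2$.

For a large enough integer $N$, both $F=(1+\eta)^3\Pi/N$ and $G=V\Pi/N$ are threshold mixtures. They satisfy both claims. ∎

### 5.3 Undecidability at the exceptional value

We now turn an inequality between acceptance probabilities into a privacy claim.

**Lemma 6.** *Let $F,G$ be acceptance probabilities and let $0<\delta<1$ be rational. Using rational coins and one exact test on a new input $x_0$, one can construct a program that runs at most one of $F,G$ and has the following properties.*

1. *If $F\le G$ everywhere, it is $(0,\delta)$-DP.*
2. *Otherwise it is not $(r,\delta)$-DP for any finite $r$.*

*Proof.* Let $\gamma=\min(\delta,1-\delta)$. If $x_0\ne0$, return $0$. Otherwise choose among four branches:

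- with probability $\gamma$, return the result of $F$;
- with probability $\gamma$, return the negated result of $G$;
- with probability $\delta-\gamma$, return $1$;
- with the remaining probability, return $0$.

The acceptance probability at $(0,x)$ is $\delta+\gamma(F(x)-G(x))$. If $F\le G$, all acceptance probabilities lie in $[0,\delta]$, which proves the first claim. If $F(x)>G(x)$, output $1$ has probability greater than $\delta$ at $(0,x)$ and probability $0$ at the adjacent input $(1,x)$. ∎

**Theorem 7.** *There is a constant $k_0$ with the following property. Fix rationals $\epsilon,\epsilon_{\rm prv}>0$ and $0<\delta<1$. Deciding $(\epsilon_{\rm prv},\delta)$-DP is $\Pi^0_1$-complete for Gaussian comparison programs with $k_0$ inputs in $\mathbb N$ and one output bit. This remains so when one input is used in a single exact test and each other input is used only as the mean of one sample.*

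*The same holds for $\delta=0$ if one input-independent Laplace sample is allowed.*

*Proof.* Membership in $\Pi_1^0$ follows from Theorem 4. For hardness, apply Lemma 5 to $\mathcal S_n$. Then $F\le G$ everywhere exactly when machine $n$ does not halt, and Lemma 6 completes the reduction.

For $\delta=0$, write $r=\epsilon_{\rm prv}$ and choose a rational $0<\gamma<(1-e^{-r})/4$. If $x_0=0$, accept with probability $\frac14+\gamma(F-G)$, as in Lemma 6. Otherwise accept with probability $e^{-r}/4$, using $\Pr[\mathrm{Lap}(0,1)>r]=e^{-r}/2$.

If $F\le G$, all acceptance probabilities lie in $[e^{-r}/4,1/4]$. Their ratios are at most $e^r$, and the ratios of their complements are at most $(4-e^{-r})/3\le e^r$. If $F(x)>G(x)$, the ratio between $(0,x)$ and $(1,x)$ exceeds $e^r$. ∎

It follows that verification on finite domains cannot be made complete by taking the domain large enough.

**Corollary 8.** *For the programs and parameters of Theorem 7, there is no computable bound $B(P)$ such that privacy on $\{0,\dots,B(P)\}^{k_0}$ implies privacy on $\mathbb N^{k_0}$.*

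*Proof.* The program built from $\mathcal S_n$ is private on every box that contains no solution of $\mathcal S_n$. Given such a bound, searching one finite box would decide whether machine $n$ halts. ∎

**Remark (Laplace noise).** If inputs may be sampled repeatedly, Laplace noise alone also gives undecidability, for every $0\le\delta<1$. For $x\ge0$, let

$$a=\Pr[\mathrm{Lap}(x,1)\le0]=\tfrac12e^{-x},\qquad b=\Pr[\mathrm{Lap}(x,1)\le\mathrm{Lap}(0,1)]=\tfrac{2+x}4e^{-x}.$$

Then $x=2b/a-2$. For an integer polynomial $D$ and large $d$, the function $(D(x)^2-1)\prod_i a(x_i)^d$ is therefore a polynomial in acceptance probabilities. It is nonnegative on $\mathbb N^k$ exactly when $D$ has no zero there. Now apply Lemma 3 and the constructions above, drawing the rational coins from Laplace samples.

**Remark (other densities).** The theorem of [6] extends to all computable densities with finite mean and variance. In that generality, a standard argument from computable analysis rules out exact verification even for a one-bit input. Let $\psi$ be the tent function of height $1$ on $[0,1]$, and let $T_n\in\{1,2,\dots,\infty\}$ be the running time of machine $n$. Let $X$ have the computable density

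$$\varphi(y)\Big(1+\sum_n2^{-T_n}\big(\psi(y-n)-\psi(-y-n)\big)\Big).$$

Then $\Pr[n<X<n+1]\le\Pr[-n-1<X<-n]$ exactly when machine $n$ does not halt, and Lemma 6 applies.

### 5.4 Post-processing the Gaussian mechanism

The programs of Theorem 7 branch on one private value. This can be avoided when the claim to be checked is the privacy curve of a Gaussian mechanism. Call a Gaussian comparison program a *$\sigma$-post-processing* if it draws $\mathcal N(x_i,\sigma)$ once for each input and makes no other use of its inputs. Under histogram adjacency, every such program is $(1/\sigma)$-GDP.

**Theorem 9.** *Fix rationals $\sigma,\tau,\epsilon_{\rm prv}>0$, and put $\mu=1/(\sigma\sqrt{1+\tau^2})$. Consider $\sigma$-post-processings with inputs in $\mathbb N$, histogram adjacency and one output bit. No algorithm distinguishes those that are $\mu$-GDP from those that are not even $(\epsilon_{\rm prv},\delta_\mu(\epsilon_{\rm prv}))$-DP.*

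For example, $\sigma=1$ and $\tau=4/3$ give $\mu=3/5$.

*Proof.* Let $F,G$ come from Lemma 5 applied to one of the systems $\mathcal S_n$. Put

$$c=\tfrac12-\epsilon_{\rm prv}/\mu^2\in\mathbb Q,\qquad z_j=\mu(c-j),$$

and choose a rational $0<\gamma<\Phi(z_0)-\Phi(z_0-\mu)$.

The program draws $Y\gets\mathcal N(x_0,\sigma)$ and $T\gets\mathcal N(c,\tau\sigma)$. Its default output is $1$ if $Y\le T$ and $0$ otherwise. If $c-2\le Y\le c-1$ and a coin of bias $\gamma$ succeeds, it makes two exceptions:

- if $T<c-2$, where the default is $0$, it returns the result of $F$;
- if $T>c+2$, where the default is $1$, it returns the negated result of $G$.

The two events for $T$ are equally likely. The acceptance probability at $x_0=j$ is therefore

$$p(j,x)=\Phi(z_j)-w_j\big(G(x)-F(x)\big),$$

where $w_j=\gamma\Pr[T>c+2]\Pr[c-2\le\mathcal N(j,\sigma)\le c-1]$.

The densities of $\mathcal N(j+1,\sigma)$ and $\mathcal N(j,\sigma)$ have ratio $e^{(y-j-1/2)/\sigma^2}$ at $y$. Since $\mu<1/\sigma$ and $j-c+\frac32>0$,

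$$\frac{w_{j+1}}{w_j}\le e^{-(j-c+3/2)/\sigma^2}\le e^{\mu z_j-3\mu^2/2}. \tag{5}$$

*Suppose the machine halts.* Then $F(x)>G(x)$ for some $x$. The point $z_0$ attains the maximum in (3) for $r=\epsilon_{\rm prv}$, and (5) gives $w_1\le e^{-\epsilon_{\rm prv}-\mu^2}w_0$. Hence

$$p(0,x)-e^{\epsilon_{\rm prv}}p(1,x)=\delta_\mu(\epsilon_{\rm prv})+(F(x)-G(x))(w_0-e^{\epsilon_{\rm prv}}w_1)>\delta_\mu(\epsilon_{\rm prv}).$$

*Suppose it does not halt.* Fix $x$ and let $D=G(x)-F(x)\in[0,1]$. We show by induction that

$$p(j,x)=\Phi(z_j-\xi_j),\qquad \mu\ge\xi_0\ge\xi_1\ge\dots\ge0.$$

For $j=0$ this follows from $w_0D\le\gamma$. Given the claim for $j$, inequality (5) yields

$$\Phi(z_{j+1})-\Phi(z_{j+1}-\xi_j)=\int_{z_j-\xi_j}^{z_j}\varphi(s)e^{\mu s-\mu^2/2}\,ds\ge e^{\mu z_j-3\mu^2/2}w_jD\ge w_{j+1}D.$$

So a suitable $\xi_{j+1}$ exists in $[0,\xi_j]$.

Increasing $j$ by one lowers $\Phi^{-1}(p)$ by $\mu-(\xi_j-\xi_{j+1})\in[0,\mu]$. Changing $x$ with $j$ fixed keeps $\Phi^{-1}(p)$ in $[z_j-\mu,z_j]$. Thus acceptance probabilities $p,p'$ at adjacent inputs satisfy $|\Phi^{-1}(p)-\Phi^{-1}(p')|\le\mu$, and so do their complements. By (3), the program is $(r,\delta_\mu(r))$-DP for every $r\ge0$. ∎

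### 5.5 Rényi differential privacy

By Theorem 4, any positive slack in $\delta$ restores decidability. At a fixed Rényi order, no slack in the parameter does.

**Theorem 10.** *Fix rationals $\epsilon>0$, $\alpha>1$ and $0<\rho_1<\rho_2$. For Gaussian comparison programs with inputs in $\mathbb N$, histogram adjacency, one exact test and one output bit, no algorithm distinguishes $\rho^*_\alpha\le\rho_1$ from $\rho^*_\alpha\ge\rho_2$.*

*Proof.* The function $\Psi(a,b)=a^\alpha b^{1-\alpha}$ is jointly convex and homogeneous of degree one. Take $F,G,\eta$ from Lemma 5 for $\mathcal S_n$ and $\sigma=1$.

Threshold mixtures post-process the Gaussian mechanism. So for adjacent $x,x'$ we have $\Psi(F(x),F(x'))\le e^{\alpha(\alpha-1)/2}$, and likewise for $G$. Multiply $F$ and $G$ by the same small rational so that these quantities, and $F,G$ themselves, are at most $1/2$.

Choose positive integers $l<l'$ with $\alpha l=(\alpha-1)l'$. By Lemma 3, there is a program that accepts with probability $(F^l+G^{l'})/2$ if $x_0=0$, and with probability $G^{l'}/2$ otherwise. For the ordered pair $(0,x),(1,x)$, output $1$ contributes

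$$\tfrac12\Big((F/G)^l+G^{\,l/(\alpha-1)}\Big)^\alpha \tag{6}$$

to the sum defining $\rho^*_\alpha$.

For every other adjacent pair, output $1$ contributes at most $2^{-l}$. If $x_0$ is unchanged, this follows from convexity. If $x$ is unchanged, the acceptance probabilities satisfy $p\le p'$, so $\Psi(p,p')\le p\le2^{-l}$. Output $0$ always contributes at most $(1-2^{-l})^{1-\alpha}$.

If machine $n$ does not halt, (6) is at most $\frac12\big((1+\eta)^{-l}+2^{-l/(\alpha-1)}\big)^\alpha$ for every $x$. If it halts, (6) is at least $\frac12(1+\eta)^{\alpha l}$ for some $x$. These bounds let us compute $l$ such that $\rho_\alpha^*\le\rho_1$ in the first case and $\rho_\alpha^*\ge\rho_2$ in the second. ∎

In particular, no sound algorithm decides $\rho_\alpha^*\le\rho$ for all but finitely many $\rho$ per program. Running it in parallel on the rationals in $(\rho_1,\rho_2)$ would contradict Theorem 10.

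## 6 Varying the Privacy Parameter

Fix rationals $\epsilon_{\rm prv}>0$ and $0<\delta<1$. Let $K(P)$ be the set of $\epsilon\in[1,2]$ at which $P$ is $(\epsilon_{\rm prv},\delta)$-DP. For a Gaussian program with finite inputs, $K(P)$ is defined by finitely many analytic inequalities, so it is a finite union of points and intervals.

On counts, the only restriction is the one imposed by Theorem 4. A subset of $[1,2]$ is *effectively closed* if it is obtained by deleting an r.e. family of open intervals with rational endpoints.

**Theorem 11.** *A set $K\subseteq[1,2]$ equals $K(P)$ for some program with inputs in $\mathbb N$ if and only if it is effectively closed. The program can be chosen to be a Gaussian comparison program with one exact test and one output bit.*

*Proof.* By Theorem 4, $\delta^*$ is a computable function of $\epsilon$. Hence $K(P)=\{\epsilon:\delta^*\le\delta\}$ is effectively closed.

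For the converse, call a function of $(\epsilon,x)$ a *ratio* if it is a quotient of two positive acceptance probabilities of Gaussian comparison programs without exact tests. By Lemma 3, ratios include the positive rationals and are closed under sums, products and quotients.

Let $s_c=\Phi(\epsilon(c-x))$ and $\hat s=\Phi(-2\epsilon x)$. Each is obtained by comparing one sample with a constant. By (2), uniformly for $\epsilon\in[1,2]$,

$$\frac{s_0^2}{s_1s_{-1}}\sim e^{\epsilon^2},\quad \frac{s_{1/2}}{s_{-1/2}}\sim e^{\epsilon^2x},\quad \Big(\frac{s_0}{2\hat s}\Big)^2\sim e^{3\epsilon^2x^2},\quad \frac{2\hat s}{s_0^4}\sim(\sqrt{2\pi}\,\epsilon x)^3. \tag{7}$$

We may assume that the deleted intervals have positive endpoints. Let $A$ be the r.e. set of triples of positive integers such that some deleted interval $(a,b)$ satisfies

$$a^2x_2<3\ln x_1<b^2x_3.$$

Apply Lemma 1 to $A$, obtaining $m$ equations, and put

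$$J=x_1^3e^{-\epsilon^2x_2}+x_1^{-3}e^{\epsilon^2x_3}.$$

If $J<1$ at a solution, then $a<\epsilon<b$ for a deleted interval. Thus for $\epsilon\in K$ we have $J\ge1$ at every solution.

If instead $\epsilon$ lies in a deleted interval $(a,b)$, choose $a<a'<\epsilon<b'<b$. Take $x_2=\lfloor3\ln x_1/a'^2\rfloor$ and $x_3=\lceil3\ln x_1/b'^2\rceil$, and let $x_1\to\infty$. These triples eventually lie in $A$, and $J\to0$ along them. By Lemma 1 they extend to solutions with $\min_i x_i\to\infty$.

Define $H$ by (4), with $\lambda=3\epsilon^2$. It equals $1$ at solutions and is at least $1+9/m$ elsewhere, since $\cosh3>10$. By (7) there are ratios $\widetilde H,\widetilde J$ and an integer $L\ge1$ with the following properties, uniformly in $\epsilon$:

- $\widetilde H\sim H$;
- $\widetilde H\ge1+1/m$ at non-solutions with $\min_i x_i\ge L$;
- $\widetilde J/J$ lies between two positive constants when $\min_i x_i\ge L$.

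For an integer $M$, consider the ratio

$$V=\widetilde H+M\Big(\widetilde J+\sum_i s_0(x_i)\Big).$$

If $M$ is large enough, then $V\ge1+1/m$ for all $\epsilon\in K$ and all $x$. Indeed, if some $x_i<L$, then $s_0(x_i)\ge\Phi(-2L)$. Otherwise $\widetilde H$ gives the bound at non-solutions, and $M\widetilde J$ gives it at solutions. For $\epsilon\in[1,2]\setminus K$, on the other hand, $V\to1$ along the solutions constructed above.

Write $V/(1+1/m)=G/F$ with acceptance probabilities $F,G$. Then $F\le G$ for all $x$ exactly when $\epsilon\in K$, and Lemma 6 supplies the program. ∎

**Corollary 12.** *There is a single Gaussian comparison program on counts for which membership of a rational $\epsilon$ in $K(P)$ is undecidable. There is another for which $K(P)$ is nonempty and contains no computable number.*

*Proof.* Choose disjoint rational intervals around the points $1+2^{-n}$, and delete the $n$th if machine $n$ halts. For the second claim, use a nonempty effectively closed subset of $[1,2]$ with no computable point, which exists by [15]. ∎

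## 7 Real and Rational Inputs

The preceding reductions use integrality. For the input domains proposed in [6], we prove a hardness result instead. Tarski asked whether the first-order theory $T_{\exp}$ of $(\mathbb R,+,\cdot,<,\exp)$ is decidable. The answer is positive under Schanuel's conjecture [16], and we know of no unconditional answer.

We use two unconditional results of Macintyre and Wilkie [16], the second going back to Wilkie [19]. Write $\mathcal E_k=\mathbb Z[x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}]$.

- **(MW1)** $T_{\exp}$ is axiomatized by a recursive set of sentences together with its existential sentences. Each existential sentence can be effectively rewritten as $\exists x\ g(x)=0$ with $g\in\mathcal E_k$ for some $k$.
- **(MW2)** If $g\in\mathcal E_k$ has a real zero, then it has one that is also a zero, with invertible Jacobian, of some $f\in\mathcal E_k^{\,k}$.

**Theorem 13.** *Fix rationals $\epsilon,\epsilon_{\rm prv}>0$ and $0<\delta<1$. If $(\epsilon_{\rm prv},\delta)$-DP is decidable for Gaussian programs with one output bit and inputs in $\mathbb R$, then $T_{\exp}$ is decidable. The same holds for inputs in $\mathbb Q$.*

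*Proof.* We first use the verifier to decide whether

$$W(x,e^x)\ge0\quad\text{for all }x\in B, \tag{8}$$

where $W$ is a rational polynomial, $B$ is a compact rational box, and $e^x$ is taken coordinatewise. Substituting $x=Nx'$ for a large integer $N$, we may assume $B\subseteq[-1,1]^k$.

For $0<h\le1$, write $\Delta f(y)=f(y+h)-f(y)$, and define

$$X(y,h)=\frac{\Delta^2\Phi(y)\,\Delta\Phi(1)}{\Delta\Phi(y)\,\Delta^2\Phi(1)},\qquad E(y,h)=\frac{\Delta\Phi(y-\frac12)}{\Delta\Phi(y+\frac12)}.$$

The quotients $\Delta\Phi/h$ and $\Delta^2\Phi/h^2$ are averages of $\varphi$ and $\varphi'$. Since $\varphi>0$ everywhere and $\varphi'<0$ on $[1,3]$, the denominators do not vanish, and $X,E$ extend smoothly to $[-1,1]\times[0,1]$. At $h=0$ they equal $y$ and $e^y$. So they differ from $y$ and $e^y$ by at most an absolute constant times $h$.

Also $\Phi(h)-\frac12\ge h/5$. From the coefficients of $W$ we can therefore compute an integer $C$ with

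$$|W(X,E)-W(x,e^x)|\le C\big(\Phi(h)-\tfrac12\big),$$

where $X,E$ are applied to each coordinate of $x$. It follows that (8) is equivalent to

$$W(X,E)+C\big(\Phi(h)-\tfrac12\big)\ge0\quad\text{on }B\times(0,1]. \tag{9}$$

For the implication from (9) to (8), let $h\to0$. By continuity, it suffices that (9) hold at rational points.

Multiply (9) by an even power of its denominators. The left side becomes a rational polynomial in values $\Phi(y+jh+c)$, where $y$ is $0$ or some $x_i$, $j\in\{0,1,2\}$, and $c$ is rational. Treating $h$ as another input, each such value is an acceptance probability. For $j\ge1$, draw $r_1\gets\mathcal N(y,\frac35)$ and $r_2\gets\mathcal N(h,\frac4{5j})$, and test $r_1+jr_2+c\ge0$. For $j=0$, use one sample of scale $1$.

By Lemma 3, the polynomial is a positive multiple of some $G-F$. Use exact tests to make both programs reject outside $B\times(0,1]$. Lemma 6 then reduces (8) to privacy.

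It remains to enumerate the true existential sentences. Given $g\in\mathcal E_k$, search for $f\in\mathcal E_k^{\,k}$, a rational cube $B$ with center $a$ and radius $\varrho$, an invertible rational matrix $A$, and an integer $C'$ such that

$$\sup_B\|I-Af'\|_\infty<\tfrac12,\qquad \|Af(a)\|_\infty<\varrho/2,\qquad C'\sum_i f_i^2-g^2\ge0\text{ on }B.$$

The first two conditions are semidecidable by numerical approximation, and the third is an instance of (8).

If all three hold, then $x\mapsto x-Af(x)$ is a contraction of $B$ into itself. Its fixed point is a zero of $f$, and hence of $g$.

Conversely, suppose $g$ has a zero, and take a common zero $x^*$ of $g$ and $f$ as in (MW2). Near $x^*$ we have $|g(x)|=O(\|x-x^*\|)=O(\|f(x)\|)$. All three conditions then hold for $A$ close to $f'(x^*)^{-1}$, small $\varrho$, a center sufficiently close to $x^*$, and large $C'$.

The true existential sentences are thus r.e. By (MW1), the complete theory $T_{\exp}$ has an r.e. axiomatization, so it is decidable. ∎

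## 8 Related Work

The closest positive result is that of Bhusal et al. [6], whose language and notion of almost decidability we use. The closest negative result is due to Barthe et al. [2]. They prove undecidability by simulating two-counter machines with loops, and they give an exact procedure for a class of Laplace programs with finite inputs and outputs. Theorem 7 needs neither loops nor arithmetic, but it does need unbounded inputs.

For Boolean programs, verification is decidable, and its complexity is studied in [7, 12]. Chadha et al. [8] decide whether a Laplace threshold automaton on unbounded input streams is $d\epsilon$-private, for some $d$ and all $\epsilon$. Chistikov et al. [9] prove undecidability and inapproximability for ratios of probabilities in labelled Markov chains, where runs have unbounded length. Schanuel's conjecture is used in [3] to decide accuracy of programs with real inputs. Theorem 13 gives a reduction in the opposite direction, for privacy.

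Several of our ingredients are classical. The reduction of Diophantine equations to degree two is due to Skolem, and Jeroslow [14] used quadratic systems to show undecidability of integer programming with quadratic constraints. Systems of linear terms and squares were recently used for loop termination [21]. Hilbert's tenth problem has also been encoded in acceptance probabilities of automata, for example by Bell [5]. Discretization is a standard tool for continuous probabilistic programs [4], and Theorem 4 is a simple application of it. We are not aware of an earlier encoding of Diophantine equations in Gaussian threshold probabilities.

## 9 Conclusions and Future Work

For loop-free Gaussian programs on unbounded counts, differential privacy is almost decidable and is not decidable. The obstruction already appears when a noisy histogram is compared with random thresholds. It also rules out computable bounds on counterexamples and approximation of the optimal Rényi parameter.

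Three questions remain: (i) whether exact verification is decidable for all DiPGauss programs with finite inputs; (ii) whether Theorem 7 holds for Gaussian programs without an exact test, since the error parameter in Theorem 9 is $\delta_\mu(\epsilon_{\rm prv})$ rather than a prescribed rational; and (iii) how few unbounded inputs suffice for undecidability.
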